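# Exact Inference of Three Species from a Chow-Liu Tree and the Worst-Case Tensor Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pichené, Palaniappan, Fabre and Genest showed that when the state of a dynamic Bayesian network is summarized by a tree distribution, the joint law of *two* species at the next time point can be computed in time nearly linear in the size $N$ of their conditional probability tables. We ask whether this can be improved to *three* species. We consider exact computation, with an arbitrary but fixed number of values per variable and a growing number of parents.

The answer is governed by the worst-case tensor exponent $\sigma$, which equals 1 according to the extended asymptotic rank conjecture. When the belief is a stationary Markov chain whose variables are assigned cyclically to the three species, we prove that the optimal exponent of $N$ for arithmetic circuits lies between $\max\{48\sigma/49,\,(3\sigma+1)/4\}$ and $\sigma$. We then prove that circuits of size $N^{1+\varepsilon}$ exist for all tree beliefs and all $\varepsilon>0$ if and only if $\sigma=1$. Finally, for rational beliefs with clusters of any fixed size, we give an exact algorithm running in time $N^{\sigma+\varepsilon}$, up to a factor polynomial in the number of variables and the bit length.

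**Index Terms**—Dynamic Bayesian networks, Chow-Liu trees, asymptotic tensor rank, lower bounds.

## 1 Introduction

The variability of a population of cells can be described by a joint distribution over the concentrations of its species. Since this distribution is too large to store, clustered inference [3] keeps only some small marginals and updates them at each time point. Pichené et al. [1] keep the marginals on the edges of a Chow-Liu tree [2]. If each species has $\ell$ parents taking $v$ values, its conditional probability table (CPT) has $N=v^\ell$ rows. Summing over the parents of two species takes about $N^2$ operations. Theorem 2 of [1] uses the tree to reduce this to $N$, up to polynomial factors, which is the cost of reading the tables.

The natural next step is three species. Their joint law is needed to run the algorithm with the larger clusters proposed in Appendix 1 of [1], or to decide which triples deserve a cluster. Direct summation costs $N^3$, and conditioning on the parents of one species before applying Theorem 2 of [1] costs about $N^2$. Can the cost again be brought down to $N$?

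We show that this question is equivalent to a central conjecture of algebraic complexity. Let $\sigma$ be the least number such that the Kronecker powers $T^{\otimes q}$ of every $d\times d\times d$ tensor have rank at most $d^{\sigma q+o(q)}$. One has $1\le\sigma\le 2\omega/3\le 3/2$, where $\omega$ is the exponent of matrix multiplication [4], [12]. The extended form [6, Problem 15.5] of Strassen's asymptotic rank conjecture [5] states that $\sigma=1$. It implies $\omega=2$ and contradicts the set cover conjecture [8], [9].

Our first contribution is an example. We build a stationary Markov chain that simulates the powers of any given tensor with almost no loss in exponent. For such chains, with the variables assigned cyclically to the three species, the optimal circuit exponent is between $\max\{48\sigma/49,(3\sigma+1)/4\}$ and $\sigma$ (Theorem 1). The lower bound allows subtraction, division and unlimited preprocessing of the belief. It requires a large, but fixed, number of values per variable.

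Our second contribution is a converse. A general tree leads to a Kronecker product of *distinct* tensors, whereas the conjecture only concerns powers. We remove this obstacle with a fixed tensor built from anticommuting matrices. As a result, near-linear circuits exist for all tree beliefs exactly when $\sigma=1$ (Theorem 2). By a different argument, rational beliefs with clusters of any fixed size can be handled in bit complexity $N^{\sigma+\varepsilon}$ times a polynomial, whatever the value of $\sigma$ (Theorem 3).

The closest earlier work concerns tensors. Kaski and Michałek [7] construct explicit sequences that capture $\sigma$, by an interpolation argument that we reuse. Björklund et al. [10] reduce the permanent and other problems to Kronecker powers by cutting tensors into balanced blocks, an idea that we use in Section 4.1. Tensor networks as algorithms, and the circuit complexity of Kronecker powers, are studied in [17] and [11]. To our knowledge, neither the simulation of arbitrary tensors by Markov chains at this rate nor the two reductions from distinct factors to powers appears in the literature.

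Section 2 defines the problem and recalls the facts that we use. Section 3 constructs the hard chains, and Section 4 gives the algorithms.

## 2 Representing Joint Predictions as Tensors

**Notation.** We write $[d]=\{1,\dots,d\}$. For a statement $E$, the number $[E]$ is 1 if $E$ holds and 0 otherwise.

### 2.1 The Prediction Problem

Let $X_1,\dots,X_n$ take $v\ge2$ values each. The *belief* $B$ is a cluster tree distribution with clusters of size at most $w$. That is, $B$ is a product of factors, one per cluster, and the clusters form a tree in which those containing a given variable are connected. Chow-Liu trees are the case $w=2$.

Three species have parent sets $I_1,I_2,I_3\subseteq[n]$, the largest of size $\ell$, and $N=v^\ell$. Fix a value for each species, and let $f_r(x_{I_r})$ be the probability that species $r$ takes its value given its parents. The probability of the three values is

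$$\Phi_B(f_1,f_2,f_3)=\sum_x B(x)\,f_1(x_{I_1})\,f_2(x_{I_2})\,f_3(x_{I_3}). \tag{1}$$

The joint law consists of $v^3$ such numbers.

We measure the cost of (1) by the size of a smallest circuit over $\mathbb R$, with operations $+,-,\times,\div$, whose inputs are the entries of the $f_r$. The circuit may depend arbitrarily on $B$ and on the parent sets. A circuit that is correct for all tables with entries in $(0,1)$ computes the trilinear form (1) identically.

The *exponent* of a class of instances is the infimum of the $t$ such that, for every $v$, all instances of the class have circuits of size $O(N^t)$, with a constant depending only on $v$, $t$ and the class. We write $\tau_w$ for the exponent of beliefs with clusters of size at most $w$. A *chain instance* has $n=3\ell$, a stationary Markov chain as its belief, and

$$I_r=\{j\in[n] : j\equiv r \bmod 3\}.$$

We write $\tau_{\rm chain}$ for the exponent of chain instances. Clearly $\tau_{\rm chain}\le\tau_2\le\tau_3\le\cdots$.

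### 2.2 Rank and Asymptotic Rank

We identify a trilinear form with its tensor of coefficients, and call its three groups of variables *modes*. We write $S\le T$ if $S$ is a *restriction* of $T$, that is, if it is obtained by a linear substitution in each mode. Smaller tensors are padded with zeros when needed.

The unit tensor is $\langle m\rangle=\sum_{i\le m}x_iy_iz_i$, and the rank $R(T)$ is the least $m$ with $T\le\langle m\rangle$. The tensor $D_{rs}(g)$ is the dot product of length $g$ between modes $r$ and $s$, the remaining mode having dimension 1. Matrix multiplication is

$$\langle g_1,g_2,g_3\rangle=D_{13}(g_1)\otimes D_{12}(g_2)\otimes D_{23}(g_3).$$

We write $\omega(1,k,1)$ for the exponent of $g$ in the rank of $\langle g,\lceil g^k\rceil,g\rangle$. Finally,

$$\tilde R(T)=\lim_{q\to\infty} R(T^{\otimes q})^{1/q}=\inf_q R(T^{\otimes q})^{1/q},\qquad \sigma=\sup_{d\ge2}\ \sup_{T\in\mathbb C^{d\times d\times d}}\log_d\tilde R(T).$$

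We use five known facts.

- **(F1)** A circuit of size $s$ for a trilinear form gives a rank decomposition with $O(s)$ terms ([15] and [6, Chapters 7 and 14]).
- **(F2)** Asymptotic rank is invariant under field extension [4].
- **(F3)** $\tilde R(S+T)\le\tilde R(S)+\tilde R(T)$ and $\tilde R(\langle m\rangle\otimes T)=m\tilde R(T)$. Both follow from Strassen's duality theorem [4].
- **(F4)** For fixed $g$, we have $\langle g,g,g\rangle^{\otimes K}\ge\langle m\rangle$ over $\mathbb Q$ with $m=g^{2K-o(K)}$ [4]. With (F3), this gives $\tilde R(T\otimes\langle g,g,g\rangle)\ge g^2\tilde R(T)$.
- **(F5)** In characteristic zero, $\omega(1,k,1)\le1+k+\frac1{4k}$ for $k\ge\frac12$ [13, Corollary 1.2].

We also use the following observation from [7]. Each entry of $T^{\otimes K}$ has degree at most $K$ in each entry of $T$. Lagrange interpolation therefore gives

$$T^{\otimes K}=\sum_{S\in\{0,\dots,K\}^{d\times d\times d}}\lambda_S(T)\,S^{\otimes K}, \tag{2}$$

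where the $\lambda_S$ are polynomials with rational coefficients. By (F3), $\tilde R(T)^K\le(K+1)^{d^3}\max_S\tilde R(S)^K$. Letting $K$ grow shows that $\sigma$ is also the supremum over integer tensors.

With clusters of size three, hardness is immediate. Take an integer tensor $T$ and add a constant to all its entries to obtain a positive tensor $T'$. Then $\tilde R(T')\ge\tilde R(T)-1$ by (F3). If $B$ consists of $\ell$ independent triples with law proportional to $T'$, then $\Phi_B$ is proportional to $T'^{\otimes\ell}$. Taking for $T$ a high power of a nearly worst tensor gives $\tau_3\ge\sigma$. A Chow-Liu tree cannot contain such triples, as it only has pairwise factors.

## 3 Simulating Any Tensor with a Markov Chain

In this section $n=3\ell$, and position $j\in[n]$ belongs to mode $j\bmod 3$. Given $u\times u$ matrices $M_1,M_2,M_3$, with indices read modulo 3, we define the *weighted chain*

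$$\Psi_\ell(g_1,g_2,g_3)=\sum_{h\in[u]^n}\ \prod_{j=1}^{n-1}M_j(h_j,h_{j+1})\ \prod_{r=1}^3g_r(h_{I_r}).$$

The matrices may have entries of either sign.

### 3.1 From Weights to Probabilities

**Proposition 1.** For rational $M_1,M_2,M_3$, there is a stationary Markov chain with $6u$ states and positive rational transition probabilities such that $\Psi_\ell\le\Phi_B$ for every $\ell$, where $B$ is the law of its first $3\ell$ variables.

*Proof:* The states are the triples $(i,h,s)\in\mathbb Z_3\times[u]\times\{\pm1\}$. For a small rational $\eta>0$, set

$$P\big((i,h,s),(i',h',s')\big)=\frac{1+\eta\,s'M_i(h,h')}{6u}.$$

This matrix is positive, and its rows sum to 1 because the terms in $s'$ cancel. Let $\pi>0$ be its stationary distribution. Define

$$\theta_1(i,h,s)=\frac{[i=1]\,[s=1]}{\pi(i,h,s)},\qquad \theta_j(i,h,s)=\frac{3u}{\eta}\,[i\equiv j]\,s\quad(j\ge2),$$

and substitute $f_r(x_{I_r})=g_r(h_{I_r})\prod_{j\in I_r}\theta_j(x_j)$ in (1), where $x_j=(i_j,h_j,s_j)$. This forces $i_j\equiv j$ and cancels the initial distribution.

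For $j\ge2$, the sign $s_j$ occurs only in $\theta_j$ and in the transition into position $j$. Summing over it gives

$$\sum_{s=\pm1}\frac{3u}{\eta}\,s\cdot\frac{1+\eta sM_{j-1}(h_{j-1},h_j)}{6u}=M_{j-1}(h_{j-1},h_j).$$

The result is $\Psi_\ell(g_1,g_2,g_3)$. □

### 3.2 Passing Symbols through a Position

An edge of the chain can hold an arbitrary function, but it touches only two of the three modes. To create a copy of $T$ on an edge, one of its indices must travel *through* a position without being seen there. Storing this index in the state would increase the number of states without adding to the usable dimension of that mode.

Instead, we let the state be the index of a product in a fast algorithm for rectangular matrix multiplication. The inner dimension then carries the travelling symbols almost for free.

**Proposition 2.** Let $T\ne0$ be a rational $d\times d\times d$ tensor, let $e\ge1$ be an integer, and let $u$ be the rank over $\mathbb Q$ of $\langle d^3e,\,d^2,\,d^3e\rangle$. There are rational $u\times u$ matrices $M_1,M_2,M_3$ such that, for all $\ell\ge2$,

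$$\Psi_\ell\ \ge\ \big(T^{\otimes6}\otimes\langle e,e,e\rangle\big)^{\otimes(\ell-1)}.$$

*Proof:* Let $A=[d]^3\times[e]$ and $C=[d]^2$. The rank decomposition provides rational functions $L_h,O_h,Q_h$ on $A\times C$, $A\times A$, $A\times C$ respectively, such that

$$\sum_{h=1}^uL_h(\bar a,c)\,O_h(a,b)\,Q_h(\bar b,\bar c)=[a=\bar a]\,[b=\bar b]\,[c=\bar c]. \tag{3}$$

Given functions $G_j(b,c;a,c')$ on $(A\times C)^2$ that depend only on $j\bmod3$, put

$$M_j(h,h')=\sum_{b,c,a,c'}Q_h(b,c)\,G_j(b,c;a,c')\,L_{h'}(a,c').$$

At each position $j$, apply the linear map $O_{h_j}(a_j,b_j)$, which replaces the index $h_j$ by a pair $(a_j,b_j)\in A^2$. At the two ends, fix $a_1,c_1,b_n,c_n$ and also multiply by $L_{h_1}(a_1,c_1)$ and $Q_{h_n}(b_n,c_n)$. Each of these operations acts within one mode. Summing over all the $h_j$ with (3), we find that $\Psi_\ell$ restricts to the tensor with coefficients

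$$\sum_{c_2,\dots,c_{n-1}}\ \prod_{j=1}^{n-1}G_j(b_j,c_j;a_{j+1},c_{j+1}). \tag{4}$$

Here $a_j$ and $b_j$ are indices of mode $j\bmod 3$, while $c_j$ is hidden.

We now choose $G_j$. We denote components by superscripts, so that $a=(a^1,a^2,a^3,a^4)$ with $a^4\in[e]$, and $c=(c^1,c^2)$. Let $T_j(x,y,z)$ be the entry of $T$ whose indices in modes $j-1,j,j+1$ (modulo 3) are $x,y,z$. Set

$$G_j(b,c;a,c')=T_{j+1}(b^1,a^1,c'^1)\,[c^1=a^3]\ \cdot\ T_j(c^2,b^2,a^2)\,[c'^2=b^3]\ \cdot\ [b^4=a^4].$$

Thus $c^1$ carries a symbol to the right, and $c^2$ carries one to the left.

For $2\le j\le n-1$, each of $c_j^1$ and $c_j^2$ occurs in exactly one copy of $T$ and one equality. Hence (4) equals

$$\prod_{j=2}^{n-1}T_j(b^1_{j-1},a^1_j,a^3_{j+1})\;T_j(b^3_{j-1},b^2_j,a^2_{j+1})\ \cdot\ \prod_{j=1}^{n-1}[b_j^4=a^4_{j+1}] \tag{5}$$

times the boundary term

$$[c_1^1=a_2^3]\;T_1(c_1^2,b_1^2,a_2^2)\;T_n(b^1_{n-1},a_n^1,c_n^1)\;[c_n^2=b^3_{n-1}].$$

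The indices of the boundary term are distinct and do not occur in (5). We fix them so that this term is a nonzero constant.

No index occurs twice in (5), and the three arguments of each $T_j$ belong to modes $j-1,j,j+1$. So (5) is the Kronecker product of $2(3\ell-2)\ge6(\ell-1)$ copies of $T$ and of $3\ell-1$ dot products of length $e$. Each pair of modes receives at least $\ell-1$ of the dot products. The surplus factors are nonzero and can be removed by restriction. □

### 3.3 The Exponent of Chain Instances

**Theorem 1.** For every $0<k\le2/3$,

$$\frac{2+3k(\sigma-1)}{\omega(1,k,1)}\ \le\ \tau_{\rm chain}\ \le\ \sigma. \tag{6}$$

For every $t$ smaller than the left-hand side, there is a single positive rational transition matrix whose chain instances require circuits of size $N^t$ for all large $\ell$. In particular,

$$\max\Big\{\frac{48}{49}\,\sigma,\ \frac{3\sigma+1}{4}\Big\}\ \le\ \tau_{\rm chain}\ \le\ \sigma. \tag{7}$$

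*Proof:* We prove the lower bounds here and the upper bound in Section 4.2.

Take an integer $d_0\times d_0\times d_0$ tensor with asymptotic rank $d_0^{\,s}$, where $s$ is close to $\sigma$. Let $T$ be a Kronecker power of it, of format $d\times d\times d$, so that $\tilde R(T)=d^s$. Put $e=\lceil d^{2/k-3}\rceil$. Since $k\le2/3$, we have $d^{2/k}\le d^3e\le2d^{2/k}$, and in particular $d^2\le(d^3e)^k$. Therefore, as $d\to\infty$,

$$\log_d(6u)\le\tfrac2k\,\omega(1,k,1)+o(1).$$

Propositions 1 and 2 give a chain with $N=(6u)^\ell$. By (F4),

$$R(\Phi_B)\ \ge\ \tilde R\big(T^{\otimes6}\otimes\langle e,e,e\rangle\big)^{\ell-1}\ \ge\ (d^{6s}e^2)^{\ell-1}\ \ge\ d^{\,(4/k+6(s-1))(\ell-1)}.$$

By (F1), every circuit has size at least a constant times this quantity. The resulting exponent of $N$, as $\ell\to\infty$, is at least

$$\frac{4/k+6(s-1)}{(2/k)\,\omega(1,k,1)+o(1)}.$$

This exceeds $t$ once $s$ is close enough to $\sigma$ and $d$ is large enough.

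Finally, (F5) gives $\omega(1,\frac23,1)\le\frac{49}{24}$ and $\omega(1,\frac12,1)\le2$. Taking $k=\frac23$ and $k=\frac12$ in (6) yields (7). □

The recent bound (F5) only serves to obtain the constants in (7). The implication $\tau_{\rm chain}=1\Rightarrow\sigma=1$ already follows from (6) and Coppersmith's theorem that $\omega(1,k,1)=2$ for some $k>0$ [14].

## 4 Handling Three Tables with Low Complexity

### 4.1 Cutting the Cluster Tree

We first reduce (1) to Kronecker products of tensors of constant size.

**Proposition 3.** Fix $v$, $w$ and $\delta>0$. There is a constant $d$, which can be taken arbitrarily large, with the following property. For every instance, $\Phi_B$ is a sum of at most $N^\delta$ forms, each of which is a product $T_1\otimes\cdots\otimes T_q$ of real $d\times d\times d$ tensors, after reindexing and padding the tables. Moreover,

$$d^q\le d\,N^{1+\delta}\qquad\text{and}\qquad q\le\delta\ell+1.$$

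For each form, the entries of the $T_j$ are obtained from the factors of $B$ by $O(n)$ additions and multiplications.

*Proof:* By duplicating clusters, with factor 1 on the copies, we may assume that the cluster tree is rooted and binary with $O(n)$ nodes. We may also assume that each pair $(r,i)$ with $i\in I_r$ is assigned to its own node, whose cluster contains $i$. We call this pair a *mark* of mode $r$.

Let $\kappa=\lceil3w/\delta\rceil$. Going bottom-up, cut the edge above a node as soon as the part still attached at or below that node has at least $\kappa$ marks. There are at most $3\ell/\kappa$ cuts, and each piece has fewer than $2\kappa$ marks. Let $Z$ be the set of variables shared by the two ends of some cut edge. Then $|Z|\le\delta\ell$, and every variable outside $Z$ occurs in only one piece.

Fix $x_Z$, in one of at most $N^\delta$ ways. We associate a tensor with each piece, having one index $\xi_{r,i}$ in mode $r$ for each of its marks. To define it, multiply the factors of the piece by $\prod[\xi_{r,i}=x_i]$, taken over these marks, and sum over the variables of the piece outside $Z$. The part of (1) with this value of $x_Z$ is the Kronecker product of these tensors. Message passing computes them all in $O(n)$ operations.

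It remains to balance the formats. The *type* of a piece is its number of marks in each mode, so there are at most $(2\kappa)^3$ types. Choose an integer $\Lambda\ge(2\kappa)^4/\delta$, and let $q=\lceil\ell/\Lambda\rceil$. Distribute the pieces of each type as evenly as possible among $q$ groups. In each mode, a group then has at most

$$\ell/q+(2\kappa)^4\le\Lambda+(2\kappa)^4$$

marks. Let $T_j$ be the product of the tensors in group $j$, and let $d=v^{\Lambda+(2\kappa)^4}$. Both inequalities follow from $q\le\ell/\Lambda+1$. □

We evaluate the products with Yates's algorithm [16], in its usual batched form.

**Proposition 4.** Fix integers $m\ge1$ and $\rho\ge D\ge2$. Let $W_1,\dots,W_q$ be $D\times D\times D$ tensors, given with decompositions showing $\langle m\rangle\otimes W_j\le\langle m\rho\rangle$. Then $W_1\otimes\cdots\otimes W_q$ can be evaluated in $O(q\rho^q)$ operations.

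*Proof:* It suffices to compute the associated bilinear map and take a dot product with the third table. At level $j$, we have $m\rho^j$ independent instances of the bilinear map of $W_{j+1}\otimes\cdots\otimes W_q$. At level 0, we pad the input to $m$ instances.

Split the instances into groups of $m$. Applied to blocks, the decomposition for $W_{j+1}$ reduces each group to $m\rho$ instances of the next level, at the cost of $O(D^{q-j})$ linear operations. Each level thus costs $O(\rho^jD^{q-j})=O(\rho^q)$. □

### 4.2 Products with Few Distinct Factors

**Proposition 5.** Fix $d\ge2$ and $\varepsilon>0$. There is $\delta>0$ such that every product of $q$ real $d\times d\times d$ tensors, with at most $\delta q$ distinct ones among them, can be evaluated in $O(d^{(\sigma+\varepsilon)q})$ operations. If the tensors and tables have integer entries of $\beta$ bits, all intermediate values are rationals of $O(q\beta)$ bits.

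*Proof:* Let $U_K=\bigoplus_SS^{\otimes K}$, where $S$ ranges over the grid of (2). Every $K$-th power $T^{\otimes K}$ is a restriction of $U_K$. This fixed tensor has dimension $(K+1)^{d^3}d^K$ in each mode, so $\tilde R(U_K)<d^{K(\sigma+\varepsilon/3)}$ for $K$ large. By (F2), we can then fix $K'$ such that $U_K^{\otimes K'}$ has rank over $\mathbb Q$ at most

$$\rho=\lfloor d^{KK'(\sigma+\varepsilon/3)}\rfloor.$$

Put $\delta=\varepsilon/(9K)$. Group equal factors into $K$-tuples, and group these tuples $K'$ at a time. Each resulting block has rank at most $\rho$. Fewer than $\delta qK+KK'$ factors are left over, and we expand them entry by entry into $O(d^{\varepsilon q/3})$ terms. Each term is evaluated by Proposition 4, with $m=1$ and $D=d^{KK'}$. The total cost is $O(q\,d^{(\sigma+2\varepsilon/3)q})$.

The coefficients used at each level are fixed rational polynomials in the entries of the tensors. Each level therefore adds $O(\beta)$ bits. □

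*Proof of the upper bound in Theorem 1:* Fix $\Lambda$ and cut the chain into $q=\lceil\ell/\Lambda\rceil$ consecutive segments of length $3\Lambda$, the last one possibly shorter. Fix the final variable of every segment but the last, in one of $v^{q-1}\le N^{1/\Lambda}$ ways.

Each segment then gives a tensor of dimension at most $d=v^\Lambda$ in each mode, and $d^q\le dN$. Except for the two end segments, this tensor depends only on two boundary values. So there are at most $v^2+2$ distinct factors, and Proposition 5 applies for large $\ell$. The cost is $O(N^{1/\Lambda+\sigma+\varepsilon})$, where $\Lambda$ and $\varepsilon$ are arbitrary. □

### 4.3 Arbitrary Real Beliefs

For a general tree, all the factors given by Proposition 3 may be different. We need one fixed tensor that restricts to every $T$. The obvious choices have dimension $d^2$ in some mode, which is too large. The next construction loses only a factor 2, provided that we accept a large matrix multiplication alongside $T$.

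**Proposition 6.** Let $g=2^d$. There is an integer tensor $U$ of format $dg^2\times2dg^2\times2dg^2$ such that $T\otimes\langle g,g,g\rangle\le U$ for every real $d\times d\times d$ tensor $T$.

*Proof:* Consider the Jordan–Wigner matrices [18]

$$\gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm{Id}_2^{\otimes(d-a)},\qquad a\in[d].$$

They have size $g\times g$ and satisfy $\gamma_a\gamma_c+\gamma_c\gamma_a=2\,[a=c]\,\mathrm{Id}_g$. Define $\Gamma(x)=\sum_ax_a\gamma_a\otimes\mathrm{Id}_d$, and let

$$F(x;\,y,y';\,z,z')=y^\top\Gamma(x)z+y'^\top\Gamma(x)z'.$$

This tensor has format $d\times2dg\times2dg$ and does not depend on $T$.

Let $T^{(c)}$ be the $d\times d$ slice of $T$ with first index $c$, and let $H=\sum_c\gamma_c\otimes T^{(c)}$. The anticommutation relations give

$$\Gamma(x)H+H\Gamma(x)=2\,\mathrm{Id}_g\otimes\sum_ax_aT^{(a)}.$$

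Consequently,

$$\tfrac12F\big(x;\,y,H^\top y;\,Hz,z\big)=y^\top\Big(\mathrm{Id}_g\otimes\sum_ax_aT^{(a)}\Big)z.$$

The right-hand side is $T\otimes D_{23}(g)$. It remains to take $U=F\otimes D_{12}(g)\otimes D_{13}(g)$. □

**Theorem 2.** The following statements are equivalent:

1. $\sigma=1$, that is, the extended asymptotic rank conjecture holds;
2. $\tau_{\rm chain}=1$;
3. $\tau_2=1$, that is, for every $v$ and $\varepsilon>0$, three-species predictions from all tree beliefs have circuits of size $O(N^{1+\varepsilon})$;
4. $\tau_w=1$ for every $w\ge2$.

*Proof:* By (7), we have $1\le(3\sigma+1)/4\le\tau_{\rm chain}\le\tau_2\le\tau_w$. So each of the last three statements implies the preceding one.

Now assume $\sigma=1$. Fix $v,w,\delta$, and take $d$ from Proposition 3 and $U$ from Proposition 6. By (F2), the rank of $U^{\otimes K}$ over $\mathbb Q$ is at most $(2dg^2)^{K+o(K)}$. By (F4), for all real $d\times d\times d$ tensors $T_1,\dots,T_K$,

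$$\langle m\rangle\otimes T_1\otimes\cdots\otimes T_K\ \le\ \langle g,g,g\rangle^{\otimes K}\otimes T_1\otimes\cdots\otimes T_K\ \le\ U^{\otimes K},$$

where $m=g^{2K-o(K)}$. The powers of $g$ cancel in the ratio of the rank to $m$. We can therefore fix $K$ such that $U^{\otimes K}$ has rank at most $m(3d)^K$.

Group the factors of each product from Proposition 3 into blocks of $K$, adding trivial factors to complete the last block. Proposition 4, with $D=d^K$ and $\rho=(3d)^K$, evaluates the product in $O(q(3d)^q)$ operations. Since $3^q\le3N^{2\delta}$, the total cost is $O(\ell\,N^{1+4\delta})$. As $\delta$ is arbitrary, $\tau_w=1$. □

The constants in these circuits are polynomials in the entries of the $T_j$, so they can be computed from the belief in $O(nN^\delta)$ operations.

Without any conjecture, the same scheme gives $\tau_w\le2\omega/3\le3/2$ through Strassen's argument [4]. Every $d\times d\times d$ tensor is a restriction of $D_{12}(d)\otimes D_{13}(d)$, and of its two rotations. A product of any three such tensors is thus a restriction of $\langle d^2,d^2,d^2\rangle$, and Propositions 3 and 4 apply with $d$ large.

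### 4.4 Rational Beliefs

The cancellation of $g$ above needs $\sigma=1$. For rational data, we can reach the exponent $\sigma$ whatever its value. The idea is that modulo a small prime there are few distinct tensors, and that reaching a high power of this prime requires correcting only a few factors at a time.

**Theorem 3.** Fix $v$, $w$ and $\varepsilon>0$. Suppose that the entries of the factors of $B$ and of the three tables are $\beta$-bit integers divided by a common $\beta$-bit denominator. Then (1) can be computed exactly by a deterministic algorithm in time $N^{\sigma+\varepsilon}\,\mathrm{poly}(n,\beta)$. The polynomial depends on $v$, $w$ and $\varepsilon$.

*Proof:* Clear denominators and apply Proposition 3. The tensors and tables now have integer entries of $\beta'=O(n\beta)$ bits. It suffices to evaluate $T_1\otimes\cdots\otimes T_q$ in time $d^{(\sigma+\varepsilon)q}\,\mathrm{poly}(q,\beta')$, for fixed $d$ and arbitrary fixed $\varepsilon$. If $q$ is bounded or $\beta'>2^q$, direct summation takes time polynomial in $\beta'$. We assume that neither holds.

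*First step: shortening the entries.* The answer has $O(q\beta')$ bits. By Chebyshev's bound and the Chinese remainder theorem, it is determined by its residues modulo the primes up to $O(q\beta')$. For each such prime, replace all entries by their least nonnegative residues, and evaluate the resulting instance over the integers.

This gives $O(q\beta')$ instances whose entries have $O(\log(q\beta'))=O(q)$ bits. Applying the same reduction to each of them gives $\mathrm{poly}(q,\beta')$ instances whose entries have $O(\log q)$ bits. The answer to each of these has $O(q\log q)$ bits.

*Second step: making the factors repeat.* Consider one such instance. Take $\delta$ from Proposition 5, applied with $\varepsilon/2$. Choose $0<\zeta<\min\{\delta,1\}/2$ so small that $[q]$ has at most $d^{\varepsilon q/2}$ subsets of size at most $\zeta q$, and put $J=\lceil\zeta q\rceil$.

Let $c=1/(2d^3)$. For a prime $p\le q^c$, write $T_j=S_j+pE_j$, where $S_j$ has entries in $\{0,\dots,p-1\}$ and $E_j$ is an integer tensor. Then

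$$\bigotimes_{j=1}^qT_j\ \equiv\sum_{Y\subseteq[q],\ |Y|<J}p^{|Y|}\ \bigotimes_{j=1}^q\begin{cases}E_j&\text{if }j\in Y\\ S_j&\text{if }j\notin Y\end{cases}\pmod{p^J}. \tag{8}$$

Each product on the right has at most

$$\zeta q+p^{d^3}\le\zeta q+\sqrt q\le\delta q$$

distinct factors. We evaluate it exactly by Proposition 5. Summing the terms of (8) gives the answer modulo $p^J$ in time $d^{(\sigma+\varepsilon)q}\,\mathrm{poly}(q)$.

By Chebyshev's bound again, the product of the moduli $p^J$ over all primes $p\le q^c$ is $2^{\Omega(q^{1+c})}$. For large $q$, this exceeds the bound $2^{O(q\log q)}$ on the answer, which is therefore determined by these residues. □

### Practical considerations

These results concern exponents, and the constants in the algorithms are far too large for pathway models with four parents and five values per variable. The number of states in the lower bound is also large, and it depends on how closely the exponent is to be approached. Finally, all statements concern exact computation. A small additive error can be obtained by sampling from the belief.

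## 5 Conclusion and Perspectives

The near-linear update of [1] extends from two species to three, for every alphabet size and in the arithmetic circuit model, if and only if the extended asymptotic rank conjecture holds. Such an extension, even for stationary chains alone, would imply $\omega=2$. Conversely, a circuit lower bound $N^{1+c}$ with $c>0$, for any family of beliefs with bounded alphabet and cluster size, would refute the conjecture. Whatever the value of $\sigma$, the exponent of chain instances is determined up to a factor $48/49$.

Two gaps remain. First, we have not proved that $\tau_{\rm chain}=\sigma$; by (6), this would follow from $\omega(1,\frac23,1)=2$. Second, when $\sigma>1$, we reach the exponent $\sigma$ for general trees only with rational data and in bit complexity. For circuits with arbitrary real beliefs, our upper bound in that case is $2\omega/3$.
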